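# Weyl law and eigenvalue asymptotics for the Bouncy Particle Sampler and Zig-Zag generators in a temperature independent half-plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generators of the Bouncy Particle Sampler and of the Zig-Zag process on the torus $\mathbb T^d$ at temperature $h$. For Morse potentials, Guillin and Nectoux described the spectrum of the rescaled generators in a half-plane $\{\operatorname{Re}z\le\alpha h^2\}$. We assume only that the potential is $C^2$ and that the refreshment rate lies between two positive constants $r_0\le r_1$. We show that the spectrum in $\{\operatorname{Re}z<r_0/2\}$ is discrete and real, and that it obeys a Weyl law as $h\to0$. If the rate is Lipschitz, the $k$-th eigenvalue in this half-plane equals the $k$-th eigenvalue $\mu$ of an explicit weighted Witten Laplacian up to a relative error $O(h+\mu)$, uniformly in $k$. For smooth Morse potentials, this gives the asymptotics of all the eigenvalues of order $h$. If moreover the potential is generic and the rate is $C^2$, it gives a two-term Eyring-Kramers formula in every dimension.

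**Keywords.** Piecewise Deterministic Markov Processes, Weyl law, Witten Laplacian, metastability, semiclassical analysis.

**AMS classification.** 35P15, 35P20, 47B50, 60J25.

## 1 Introduction and main results

### 1.1 Purpose and setting

#### 1.1.1 Purpose

The Bouncy Particle Sampler (BPS) [5] and the Zig-Zag process (ZZ) [3] are built to sample a Gibbs measure proportional to $e^{-2U/h}dx$, where $U$ is a potential and $h>0$ a temperature. The particle travels in straight lines, and at random times its velocity is reflected or drawn afresh. The generators are neither symmetric nor elliptic, so the usual tools of semiclassical spectral theory do not apply to them directly.

Guillin and Nectoux [11] studied the rescaled generators $P_h$ recalled below, for a smooth Morse function $U$ with $n_0$ local minima. Their Theorem 1 says that, for small $\alpha$ and $h$, the spectrum in $\{\operatorname{Re}z\le\alpha h^2\}$ consists of $n_0$ real, semisimple, exponentially small eigenvalues. In dimension one, Le Peutrec, Michel and Nectoux [18] then proved Eyring-Kramers formulas for these eigenvalues. In any dimension, the works [1, 7, 8, 19] bound the convergence rate of such processes in terms of a Poincaré constant, up to multiplicative constants. For the linear Boltzmann equation, the exponentially small eigenvalues are studied in [20, 21]. For self-adjoint random walk operators, a Weyl law is proved in [16] and a reduction to the Witten Laplacian in [4].

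We know of no asymptotic result on the eigenvalues of $P_h$ beyond the first $n_0$. Here we replace the half-plane of width $h^2$ by one that does not depend on $h$, and we remove the Morse assumption. Below any fixed positive level in this half-plane, the number of eigenvalues is of order $h^{-d}$, and we locate all of them (Theorems 1 and 2). We also expand the semigroup with a remainder independent of $h$ (Theorem 3), and draw consequences for Morse potentials (Theorem 4).

#### 1.1.2 Some notation

Let $\mathsf M=\mathbb R^d/\mathbb Z^d$. Let $\mathsf V$ be $\mathbb S^{d-1}$ or $\{\pm1\}^d$, with its uniform probability measure $\nu$, and let $\mathsf E=\mathsf M\times\mathsf V$. Scalar products are antilinear in the first argument. We view $L^2(\mathsf M)$ as the range in $L^2(\mathsf E,dx\,d\nu)$ of the orthogonal projection $\pi_vu=\int u\,d\nu$. We set
$$m_2=\int v_1^2\,d\nu,\qquad m_3=\int|v_1|^3d\nu,\qquad p=\partial_xU(x),\qquad \mathsf d=h\partial_x+p .$$
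For $q\in\mathbb R^d\setminus\{0\}$, $R_q$ is the orthogonal reflection across $q^\perp$, and $R_0=I$. Positive constants $C,c$ never depend on $h$, and $C_d,c_d$ depend only on $d$.

#### 1.1.3 The two generators

We split $p=\sum_jp^j$ as follows.

- For BPS, $\mathsf V=\mathbb S^{d-1}$ and there is a single term $p^1=p$.
- For ZZ, $\mathsf V$ is either of the two velocity spaces and $p^j=p_j\mathbf e_j$, $1\le j\le d$, where $(\mathbf e_j)$ is the canonical basis.

Let $n_j=p^j/|p^j|$, with $n_j=0$ if $p^j=0$, and let $B_ju(x,v)=u(x,R_{p^j}v)$. Given a refreshment rate $r=r(x)$, the generator of the process is
$$\mathsf L_h=v\cdot\partial_x-\frac2h\sum_j(v\cdot p^j)_+(I-B_j)-\frac rh(I-\pi_v).$$
As in [11], we work on $L^2(\mathsf E)$ with
$$P_h=-he^{-U/h}\mathsf L_he^{U/h}=-v\cdot\mathsf d+2\sum_j(v\cdot p^j)_+(I-B_j)+r(I-\pi_v),\tag{1}$$
with domain $\mathcal D=\{u\in L^2(\mathsf E):v\cdot\partial_xu\in L^2(\mathsf E)\}$. All our statements cover both processes.

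### 1.2 Assumptions and main results

The following assumption is in force throughout.

**Assumption (H).** *The potential $U$ is $C^2$ on $\mathsf M$. The rate $r$ is measurable, and $0<r_0\le r\le r_1$ for some constants $r_0,r_1$.*

Let $\mathsf p(x,\xi)$ be the bounded operator on $L^2(\mathsf V)$ obtained by replacing $h\partial_x$ with $i\xi$ in (1). For $0\le\lambda<r_0/2$, set
$$\mathsf k_\lambda(x,\xi)=r(x)\,\pi_v\big(\mathsf p(x,\xi)+r(x)\pi_v-\lambda\big)^{-1}\mathbf 1,\qquad \mathcal V(\lambda)=\operatorname{Vol}\{(x,\xi)\in\mathsf M\times\mathbb R^d:\mathsf k_\lambda>1\}.\tag{2}$$
We will see that $\mathsf k_\lambda$ is well defined and real.

**Theorem 1.** *Assume (H).*

1. *For every $h>0$, the spectrum of $P_h$ in $\{\operatorname{Re}z<r_0/2\}$ consists of isolated, real, semisimple eigenvalues of finite multiplicity. We list them with multiplicity as $0=\lambda_1\le\lambda_2\le\cdots$, and set $N_h(\lambda)=\#\{k:\lambda_k<\lambda\}$.*
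2. *The function $\mathcal V$ is finite, continuous and strictly increasing on $[0,r_0/2)$, and $\mathcal V(0)=0$. For every $\lambda_*\in(0,r_0/2)$, as $h\to0$,*
$$N_h(\lambda)=(2\pi h)^{-d}\big(\mathcal V(\lambda)+o(1)\big),\qquad \lambda_k=\mathcal V^{-1}\big((2\pi h)^dk\big)+o(1),$$
*uniformly for $0\le\lambda\le\lambda_*$ and for $(2\pi h)^dk\le\mathcal V(\lambda_*)$.*

The list may be finite. We say that $\lambda_k$ *exists* when it has at least $k$ terms.

**Remark 1.** The function $\mathsf k_\lambda$ is explicit, because
$$\mathsf p+r\pi_v=r-iv\cdot\xi+\sum_j\big(|v\cdot p^j|-2(v\cdot p^j)_+B_j\big).$$
For BPS, this operator is triangular on each pair $\{v,R_pv\}$. With $b(v)=r-\lambda+|v\cdot p|-iv\cdot\xi$, one gets
$$\mathsf k_\lambda=r\int\frac1{b(v)}\Big(1+\frac{2(v\cdot p)_+}{b(R_pv)}\Big)d\nu .$$
For ZZ on $\{\pm1\}^d$, its exponential is a tensor product of triangular $2\times2$ matrices, and
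$$\mathsf k_\lambda=r\int_0^\infty e^{-(r-\lambda)t}\prod_{j=1}^de^{-t|p_j|}\Big(\cos t\xi_j+|p_j|\frac{\sin t\xi_j}{\xi_j}\Big)dt .$$

**Remark 2.** For $\mathsf V=\{\pm1\}^d$, the constant $r_0/2$ in item 1 is optimal under (H). Take $U=0$, $r=r_0$ and $\xi\in2\pi h\mathbb Z$. On the span of $e^{i\xi x_1/h}$ and $v_1e^{i\xi x_1/h}$, the eigenvalues of $P_h$ solve $z^2-r_0z+\xi^2=0$. Infinitely many of them are non-real and have real part $r_0/2$. We do not claim optimality for $\mathsf V=\mathbb S^{d-1}$ with $d\ge2$.

The Weyl law is not accurate for eigenvalues that tend to $0$. For these we prove relative estimates. Let $A$ be a bounded, uniformly positive field of real symmetric matrices on $\mathsf M$. We denote by $\Delta^A=\mathsf d^*A\mathsf d$ the operator of the form $\langle\mathsf df,A\mathsf df\rangle$ on $H^1(\mathsf M)$, and by $0=\mu_1^A<\mu_2^A\le\cdots$ its eigenvalues. For $A=I$, this is the Witten Laplacian $\Delta_{U,h}$, and we write $\mu_k$. The field adapted to $P_h$ is
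$$\mathsf A(x)=\frac{m_2}{r}I+\sum_j\Big(\int\frac{v_1^2\,d\nu}{r+2|p^j||v_1|}-\frac{m_2}r\Big)n_jn_j^t .\tag{3}$$
For ZZ on $\{\pm1\}^d$, this is $\operatorname{diag}\big((r+2|p_j|)^{-1}\big)$.

**Theorem 2.** *Assume (H) and let $L=\sup_{\mathsf M}\|\operatorname{Hess}U\|$. The eigenvalue $\lambda_k$ exists whenever $4m_2\mu_k<r_0^2$. The following holds for every $k$ such that $\lambda_k$ exists, with constants independent of $k$.*

1. *For all $h>0$,*
$$c_d\,\frac{r_0\,\mu_k}{r_0r_1+hL+\mu_k}\le\lambda_k\le\frac{2m_2}{r_0}\mu_k .\tag{4}$$
2. *If $r$ is Lipschitz and $h\le1$,*
$$|\lambda_k-\mu_k^{\mathsf A}|\le C\mu_k^{\mathsf A}\,(h+\mu_k^{\mathsf A}).\tag{5}$$
3. *If $r$ is constant and $h\le1$,*
$$\Big|\lambda_k-\frac{m_2}r\mu_k\Big|\le C\mu_k\sqrt{h+\mu_k}.\tag{6}$$

For constant $r$, any asymptotic equivalent of a Witten eigenvalue tending to $0$ therefore transfers to $P_h$, however degenerate the critical set of $U$ is.

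**Theorem 3.** *Assume (H). Let $0<\lambda<r_0/2$ and $c_\lambda=r_0/(r_0-2\lambda)$. Let $\Pi_z$ denote the Riesz projection of an eigenvalue $z$ of $P_h$. For all $h>0$ and $t\ge0$,*
$$\Big\|e^{-tP_h}-\sum_{z\in\sigma(P_h)\cap[0,\lambda)}e^{-tz}\Pi_z\Big\|\le2c_\lambda^2\,e^{-\lambda t}.$$
*Moreover, the sum of any subfamily of these projections has norm at most $c_\lambda$.*

Suppose now that $U$ is a $C^\infty$ Morse function with $n_0$ local minima. Let $\kappa_j(x_*)$ be the eigenvalues of the Hessian at a critical point $x_*$. Let $\mathcal E_1\le\mathcal E_2\le\cdots$ enumerate, with multiplicity, the numbers
$$\frac{m_2}{r(x_*)}\sum_{j=1}^d\big((2l_j+1)|\kappa_j(x_*)|-\kappa_j(x_*)\big),\qquad x_*\text{ critical},\quad l\in\{0,1,2,\dots\}^d .$$
Note that $\mathcal E_k=0$ exactly when $k\le n_0$.

**Assumption (G).** *The critical points of $U$ have distinct values. The differences $U(s)-U(x)$, where $s$ is a critical point of index one and $x$ is a local minimum, are also distinct.*

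Under (G), we use the usual pairing [12]. Let $x$ be a non-global local minimum. As $t$ increases, the component of $\{U<t\}$ containing $x$ first merges with a component containing a lower point at a critical point $s$ of index one. We label these pairs $(x_k,s_k)$, $2\le k\le n_0$, by decreasing $U(s_k)-U(x_k)$.

Let $H_k=\operatorname{Hess}U(s_k)$, let $-\kappa_k$ be its negative eigenvalue, and let $\mathbf w_k$ be an associated unit eigenvector. Let $Y_k$ be a centred Gaussian vector with covariance $|H_k|/2$, where $|H_k|=(H_k^2)^{1/2}$. Set
$$\gamma_k=\mathbb E\,\frac{(\mathbf w_k\cdot Y_k)^2}{|Y_k|}\quad\text{(BPS)},\qquad\gamma_k=\sum_{j=1}^d(\mathbf w_k\cdot\mathbf e_j)^2\sqrt{|H_k|_{jj}/\pi}\quad\text{(ZZ)}.$$

**Theorem 4.** *Assume (H), and let $U$ be a $C^\infty$ Morse function.*

1. *If $r$ is Lipschitz, then for each fixed $k$, $\lambda_k$ exists for small $h$ and $\lambda_k=h\mathcal E_k+O(h^{3/2})$.*
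2. *If $r$ is $C^2$ and (G) holds, then for $2\le k\le n_0$,*
$$\lambda_k=\frac{m_2\kappa_k\,h}{\pi\,r(s_k)}\sqrt{\frac{\det\operatorname{Hess}U(x_k)}{|\det H_k|}}\;e^{-\frac2h(U(s_k)-U(x_k))}\Big(1-\frac{2m_3\gamma_k}{m_2\,r(s_k)}\sqrt h+O(h)\Big).\tag{7}$$

For Lipschitz $r$, one may thus replace $\alpha h^2$ by $\alpha h$ in [11, Theorem 1] for every $0<\alpha<\mathcal E_{n_0+1}$, and for no $\alpha>\mathcal E_{n_0+1}$. Section 5.4 gives a half-plane of width $h$ under the exact assumptions of [11].

On $\mathbb S^{d-1}$, the two samplers share the leading term in (7), and the difference between them appears in $\gamma_k$. For $d=1$, a full expansion in powers of $\sqrt h$ is due to [18]. (The arXiv version of [18] quotes formula (24) below with $1/2\pi$ instead of $1/\pi$, and its prefactor differs from ours by this factor.)

Several of our tools are borrowed. The symmetry $v\mapsto-v$ is used in [11], and the elimination of one parity component in [18] for $d=1$. Reality of the spectrum and min-max principles through a Schur complement are classical for $J$-self-adjoint operator matrices, see [15] and its references. Propositions 4 and 7 adapt that theory to $P_h$. Schur complements were applied to hypocoercivity in [2]. Lemma 3 is a velocity averaging estimate in the spirit of [10], and Section 4.2 is close to the Dirichlet and Thomson principles of [14]. The reduction of a transport eigenvalue problem to an operator on densities goes back to [17].

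## 2 First properties of $P_h$

### 2.1 Symmetries

Since $2a_+=a+|a|$, we have $P_h=T+S$, where
$$T=-hv\cdot\partial_x-\sum_j(v\cdot p^j)B_j,\qquad S=\sum_j|v\cdot p^j|(I-B_j)+r(I-\pi_v).$$
Each $B_j$ is a self-adjoint involution that anticommutes with $v\cdot p^j$ and fixes the functions of $x$. By Fourier series, $v\cdot\partial_x$ is skew-adjoint on $\mathcal D$. Hence $T$ is skew-adjoint on $\mathcal D$, while $S$ is bounded, self-adjoint and independent of $h$. Moreover,
$$S\ge r_0(I-\pi_v),\qquad S\pi_v=0,\qquad Tf=-v\cdot\mathsf df\quad\text{for }f\in H^1(\mathsf M).\tag{8}$$
In particular, $P_h$ is m-accretive and $P_he^{-U/h}=0$.

Let $Xu(x,v)=u(x,-v)$. Let $\mathcal H_+$ and $\mathcal H_-$ be the spaces of even and odd functions of $v$. We write $u=u_++u_-$ and $\mathcal D_\pm=\mathcal D\cap\mathcal H_\pm$.

The operator $X$ commutes with $S$ and anticommutes with $T$. Thus $P_h^*=XP_hX$, and $P_h$ is symmetric for the Hermitian form $[u,w]=\langle Xu,w\rangle$. Since $\pi_vu_-=0$, (8) gives
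$$\operatorname{Re}\langle u,P_hu\rangle\ge r_0\|u_-\|^2=\frac{r_0}2\big(\|u\|^2-[u,u]\big),\qquad u\in\mathcal D.\tag{9}$$

### 2.2 Discreteness and reality of the spectrum

Let $F_R$ be the orthogonal projection of $L^2(\mathsf M)$ onto the span of the functions $e^{i\xi\cdot x/h}$ with $\xi\in2\pi h\mathbb Z^d$ and $|\xi|\le R$.

**Lemma 3.** *For every $\varepsilon>0$, there is $R>0$ such that for all $h>0$ and $u\in\mathcal D$,*
$$\|(I-F_R)\pi_vu\|^2\le(\tfrac12+\varepsilon)\|u\|^2+\varepsilon\|Tu\|^2 .$$

*Proof.* For $\eta>0$, let $I_\eta(\xi)=\int(1+\eta(v\cdot\xi)^2)^{-1}d\nu$. Apply the Cauchy-Schwarz inequality in $v$ to each Fourier coefficient of $u$. This gives
$$\|(I-F_R)\pi_vu\|^2\le\sup_{|\xi|>R}I_\eta(\xi)\,\big(\|u\|^2+\eta\|hv\cdot\partial_xu\|^2\big).$$
We claim that $\limsup_{|\xi|\to\infty}I_\eta(\xi)\le1/2$. On $\mathbb S^{d-1}$ with $d\ge2$, the limit is $0$, by rotation invariance and dominated convergence. On $\{\pm1\}^d$, which includes $\mathbb S^0$, choose $j$ with $|\xi_j|\ge|\xi|/\sqrt d$. Of two velocities that differ only in the $j$-th sign, at least one satisfies $|v\cdot\xi|\ge|\xi_j|$. The claim follows.

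Finally, $\|hv\cdot\partial_xu\|\le\|Tu\|+C\|u\|$. We conclude by taking $\eta$ small and then $R$ large. ∎

**Proposition 4.** *Item 1 of Theorem 1 holds.*

*Proof.* Let $\operatorname{Re}z<r_0/2$. By (8) and Lemma 3,
$$\operatorname{Re}\langle u,(P_h-z)u\rangle\ge\Big(\frac{r_0}2-\operatorname{Re}z-r_0\varepsilon\Big)\|u\|^2-r_0\varepsilon\|Tu\|^2-r_0\|F_R\pi_vu\|^2 .$$
Also $\|Tu\|\le\|(P_h-z)u\|+(\|S\|+|z|)\|u\|$. For $\varepsilon$ small, depending on $z$, we obtain
$$\|u\|\le C_z\big(\|(P_h-z)u\|+\|F_R\pi_vu\|\big).$$
As $F_R\pi_v$ has finite rank, $P_h-z$ has closed range and finite-dimensional kernel. So does its adjoint $X(P_h-\bar z)X$. Thus $P_h-z$ is Fredholm on the half-plane, and it is invertible for $\operatorname{Re}z<0$. By the analytic Fredholm theorem, the spectrum in the half-plane consists of isolated eigenvalues of finite algebraic multiplicity.

Let $P_hu=zu$ with $u\ne0$. By (9),
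$$[u,u]\ge(1-2\operatorname{Re}z/r_0)\|u\|^2>0 .\tag{10}$$
Since $z[u,u]=[u,P_hu]$ is real, $z$ is real. If we had $u=(P_h-z)w$, then $[u,u]=[(P_h-z)u,w]=0$, which contradicts (10). Hence $z$ is semisimple. ∎

## 3 Weighted Witten Laplacians associated with $U$

If $A$ is Lipschitz, then $\Delta^A=-h^2\operatorname{div}(A\partial_x\,\cdot)+Ap\cdot p-h\operatorname{div}(Ap)$, and its domain is $H^2(\mathsf M)$ by elliptic regularity. The next lemma is a form of Bochner's formula. Its right-hand side contains no term $\|\psi\|^2$, which is what makes relative estimates possible.

**Lemma 5.** *Let $A$ be a Lipschitz, uniformly positive field of real symmetric matrices. For $h\le1$, $\psi\in H^2(\mathsf M)$ and $\omega=\mathsf d\psi$,*
$$\|h\partial_x\omega\|^2+\big\||p|\omega\big\|^2\le C\big(\|\Delta^A\psi\|^2+h\|\omega\|^2\big).\tag{11}$$
*For every $h>0$, the left-hand side is also at most $\|\Delta_{U,h}\psi\|^2+(d+2)hL\|\omega\|^2$.*

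*Proof.* The components of $\mathsf d$ commute, and $\mathsf d_l\mathsf d_j^*-\mathsf d_j^*\mathsf d_l=2h\partial^2_{jl}U$. For a smooth vector field $\eta$, and by density for $\eta\in H^1$, we deduce
$$\|\mathsf d^*\eta\|^2=\sum_{j,l}\langle\mathsf d_l\eta_j,\mathsf d_j\eta_l\rangle+2h\langle\eta,(\operatorname{Hess}U)\eta\rangle .\tag{12}$$
Take $\eta=A\omega$. The matrix $G=(\mathsf d_j\mathsf d_l\psi)_{j,l}$ is symmetric, and $\mathsf d_l\eta_j=(AG)_{jl}+O(h|\omega|)$. Pointwise,
$$\sum_{j,l}\overline{(AG)_{jl}}\,(AG)_{lj}=|A^{1/2}GA^{1/2}|^2_{HS}\ge c|G|_{HS}^2 .$$
Young's inequality then gives $\|G\|^2\le C(\|\Delta^A\psi\|^2+h\|\omega\|^2)$. For $A=I$, (12) directly gives $\|G\|^2\le\|\Delta_{U,h}\psi\|^2+2hL\|\omega\|^2$. Both claims now follow from the integration by parts
$$\|G\|^2=\|h\partial_x\omega\|^2+\big\||p|\omega\big\|^2-h\int(\Delta_xU)|\omega|^2 .\qquad∎$$

We next relate the field $\mathsf A$ to the operator $S$.

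**Lemma 6.** *The vector field*
$$\Phi(x,v)=\frac1r\Big(v-\sum_j\frac{2|v\cdot p^j|}{r+2|v\cdot p^j|}(v\cdot n_j)n_j\Big)$$
*is bounded and odd in $v$. It satisfies $S\Phi=v$ componentwise, and $\int v\,\Phi^td\nu=\mathsf A$. If $r$ is Lipschitz, then $\Phi$ is Lipschitz in $x$ uniformly in $v$, and $\mathsf A$ is Lipschitz.*

*Proof.* The nonzero $n_j$ are orthonormal. With $v^\perp=v-\sum_j(v\cdot n_j)n_j$,
$$\Phi=\frac{v^\perp}r+\sum_j\frac{(v\cdot n_j)n_j}{r+2|v\cdot p^j|}.$$
All terms are odd in $v$. The first is fixed by every $B_l$. The $j$-th term of the sum changes sign under $B_j$ and is fixed by the other $B_l$. So $S$ multiplies these terms by $r$ and by $r+2|v\cdot p^j|$ respectively, and $S\Phi=v$.

The same parities cancel the cross terms in $\int v\Phi^td\nu$. Since $\int vv^td\nu=m_2I$, and $v\cdot n_j$ has the law of $v_1$ when $n_j\neq0$, we obtain (3).

Finally, the map $q\mapsto|v\cdot q|(v\cdot q)q/|q|^2$ is positively homogeneous of degree one and Lipschitz on the unit sphere, uniformly in $v$. It is therefore Lipschitz on $\mathbb R^d$. As $p$ is $C^1$, the last claim follows. ∎

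Note also that (3) gives $cI\le\mathsf A\le(m_2/r)I$.

## 4 Variational estimates on $P_h$

### 4.1 The forms $q_\lambda$

On $\mathcal H_-$ we have $S\ge r_0$, and inverses of $S-\lambda$ are always taken on this space. For $0\le\lambda\le r_0/2$, define
$$q_\lambda(u)=\langle u,Su\rangle+\langle Tu,(S-\lambda)^{-1}Tu\rangle,\qquad u\in\mathcal D_+ .$$
This is a closed form on $\mathcal H_+$, and
$$q_\lambda(u)\ge r_0\|u\|^2-r_0\|\pi_vu\|^2+\|S\|^{-1}\|Tu\|^2 .\tag{13}$$
By the spectral theorem for $S$,
$$q_\lambda\le q_{\lambda'}\le\frac{r_0-\lambda}{r_0-\lambda'}\,q_\lambda\qquad\text{for }0\le\lambda\le\lambda'\le r_0/2 .\tag{14}$$

Let $Q_\lambda$ be the self-adjoint operator of $q_\lambda$, and let $\sigma_1(\lambda)\le\sigma_2(\lambda)\le\cdots$ be its min-max values. Since $T$ is skew-adjoint, a function $u\in\mathcal D_+$ is in the domain of $Q_\lambda$ if and only if $(S-\lambda)^{-1}Tu\in\mathcal D$. In that case $Q_\lambda u=Su-T(S-\lambda)^{-1}Tu$. Separating even and odd parts, we get for $f\in\mathcal H_+$ and $a\in\mathbb R$
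$$(P_h+a\pi_v-\lambda)u=f\iff\begin{cases}(Q_\lambda+a\pi_v-\lambda)u_+=f,\\ u_-=-(S-\lambda)^{-1}Tu_+ .\end{cases}\tag{15}$$

**Proposition 7.** *For $0\le\lambda<r_0/2$, $N_h(\lambda)$ is the dimension of the negative spectral subspace of $Q_\lambda-\lambda$. If $\sigma_k(0)<r_0/4$, then $\lambda_k$ exists. Whenever $\lambda_k$ exists,*
$$\lambda_k(1-\lambda_k/r_0)\le\sigma_k(0)\le\lambda_k .\tag{16}$$

*Proof.* For small $\varepsilon$, (13) and Lemma 3 give $q_\lambda(u)\ge r_0(\frac12-\varepsilon)\|u\|^2$ when $F_R\pi_vu=0$. So the essential spectrum of $Q_\lambda$ lies in $[r_0/2,\infty)$. By (15), the multiplicity of $\lambda\in[0,r_0/2)$ as an eigenvalue of $P_h$ is therefore $\#\{k:\sigma_k(\lambda)=\lambda\}$.

By (14), $\sigma_k$ is continuous and $(r_0-\lambda)\sigma_k(\lambda)$ is nonincreasing. Hence
$$\varphi_k(\lambda)=(r_0-\lambda)\sigma_k(\lambda)-\lambda(r_0-\lambda)$$
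is continuous and strictly decreasing on $[0,r_0/2]$. Also $\varphi_k(0)\ge0$ and $\varphi_k\le\varphi_{k+1}$. It follows that $\lambda_k$ exists if and only if $\varphi_k(r_0/2)<0$, and that $\lambda_k$ is then the unique zero of $\varphi_k$.

In particular, $\lambda_k<\lambda$ is equivalent to $\sigma_k(\lambda)<\lambda$, which is the first claim. The second follows from $\sigma_k(r_0/2)\le2\sigma_k(0)$. Finally, (16) follows from (14) and $\sigma_k(\lambda_k)=\lambda_k$. ∎

### 4.2 Comparison of $q_0$ with the Witten forms

**Proposition 8.** *For all $h>0$ and $k\ge1$,*
$$c_d\frac{r_0\mu_k}{r_0r_1+hL+\mu_k}\le\sigma_k(0)\le\mu_k^{\mathsf A}\le\frac{m_2}{r_0}\mu_k .\tag{17}$$
*If $r$ is Lipschitz, there is $C_1$ such that for all $h\le1$ and $k\ge1$,*
$$\sigma_k(0)\ge\frac{\mu_k^{\mathsf A}}{1+C_1(h+\mu_k^{\mathsf A})}.\tag{18}$$

*Proof.* **Step 1. Upper bounds.** For $f\in H^1(\mathsf M)$, (8) and Lemma 6 give $q_0(f)=\langle\mathsf df,\mathsf A\mathsf df\rangle$. The upper bounds follow from the min-max principle.

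**Step 2. A duality inequality.** Let $(\Psi,A)$ be the pair $(v,m_2I)$ or, when $r$ is Lipschitz, the pair $(\Phi,\mathsf A)$. In both cases $\int v\Psi^td\nu=A$. For $\psi\in H^2(\mathsf M)$, put $\omega=\mathsf d\psi$ and $\phi=-\Psi\cdot\omega\in\mathcal D_-$. For smooth $\chi$ on $\mathsf M$,
$$-\langle\chi,T\phi\rangle=\langle T\chi,\phi\rangle=\langle\mathsf d\chi,A\omega\rangle .$$
Therefore $-\pi_vT\phi=\Delta^A\psi$.

Let $u\in\mathcal D_+$, $f=\pi_vu$ and $g=u-f$. Completing a square,
$$\langle Tu,S^{-1}Tu\rangle\ge2\operatorname{Re}\langle Tu,\phi\rangle-\langle\phi,S\phi\rangle .$$
Moreover, $\langle Tu,\phi\rangle=\langle f,\Delta^A\psi\rangle-\langle g,T\phi\rangle$ and $\langle u,Su\rangle\ge r_0\|g\|^2$. By Young's inequality,
$$q_0(u)\ge\frac{r_0}2\|g\|^2+2\operatorname{Re}\langle f,\Delta^A\psi\rangle-\langle\phi,S\phi\rangle-\frac2{r_0}\|T\phi\|^2 .\tag{19}$$

**Step 3. Proof of (18).** Take $\Psi=\Phi$ and write $W=\Delta^{\mathsf A}$. By Lemma 6, $\langle\phi,S\phi\rangle=\langle\psi,W\psi\rangle$ and
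$$\|T\phi\|\le C\big(\|h\partial_x\omega\|+\||p|\omega\|+h\|\omega\|\big).$$
By (11), there is $C_1\ge2/r_0$ such that $\frac2{r_0}\|T\phi\|^2\le C_1(\|W\psi\|^2+h\langle\psi,W\psi\rangle)$. Choosing $\psi=(1+C_1h+C_1W)^{-1}f$ in (19), we find
$$q_0(u)\ge\frac{r_0}2\|g\|^2+\Big\langle f,\frac W{1+C_1h+C_1W}f\Big\rangle .$$
The function $t\mapsto t/(1+C_1h+C_1t)$ is increasing on $[0,\infty)$ and bounded by $r_0/2$. Restricting to $u$ orthogonal to the first $k-1$ eigenfunctions of $W$ proves (18).

**Step 4. The lower bound in (17).** Take $\Psi=v$. Since $2|p|\le r_0+|p|^2/r_0$,
$$\langle\phi,S\phi\rangle\le C_d\big(r_1\|\omega\|^2+r_0^{-1}\||p|\omega\|^2\big),\qquad\|T\phi\|\le C_d\big(\|h\partial_x\omega\|+\||p|\omega\|\big).$$
Put $D=r_0r_1+hL+\Delta_{U,h}$. By the last claim of Lemma 5, for some $C_d\ge2$,
$$\langle\phi,S\phi\rangle+\frac2{r_0}\|T\phi\|^2\le\frac{C_d}{r_0}\langle D\psi,\Delta_{U,h}\psi\rangle .$$
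With $\psi=m_2r_0C_d^{-1}D^{-1}f$, (19) gives
$$q_0(u)\ge\frac{r_0}2\|g\|^2+\frac{m_2^2r_0}{C_d}\langle f,\Delta_{U,h}D^{-1}f\rangle .$$
We conclude as in Step 3. ∎

## 5 Proofs of Theorems 1, 2 and 3

### 5.1 Proof of Theorem 1

Only item 2 remains. Fix $\lambda_*<r_0/2$ and $\lambda\in[0,\lambda_*]$. For a self-adjoint operator $K$, let $n(K>t)$ be the dimension of its spectral subspace for $(t,\infty)$.

**Step 1. A Birman-Schwinger operator.** Let $\mathcal C=Q_\lambda+r_0\pi_v-\lambda$. By (13),
$$\langle u,\mathcal Cu\rangle\ge(r_0-\lambda_*)\|u\|^2+\|S\|^{-1}\|Tu\|^2 .\tag{20}$$
The operator $P_h+r_0\pi_v-r_0$ is m-accretive by (8). Using (15), we may thus define on $L^2(\mathsf M)$
$$K_h=r_0\pi_v(P_h+r_0\pi_v-\lambda)^{-1}\pi_v=r_0\pi_v\mathcal C^{-1}\pi_v .$$
This operator is self-adjoint, and $0\le K_h\le2$.

The form of $Q_\lambda-\lambda=\mathcal C-r_0\pi_v$ is congruent to that of $I-r_0\mathcal C^{-1/2}\pi_v\mathcal C^{-1/2}$. Away from their kernels, the operators $r_0\mathcal C^{-1/2}\pi_v\mathcal C^{-1/2}$ and $K_h$ are unitarily equivalent. Proposition 7 therefore gives
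$$N_h(\lambda)=n(K_h>1).$$

Since $r_0/2<r_0-\lambda_*$, Lemma 3 and (20) provide $R>0$ and $\vartheta<1$, independent of $h$ and $\lambda$, such that
$$r_0\|(I-F_R)\pi_vu\|^2\le\vartheta\langle u,\mathcal Cu\rangle .$$
Let $f\in L^2(\mathsf M)$ with $F_Rf=0$, and let $u=\mathcal C^{-1}f$. Then
$$\langle u,\mathcal Cu\rangle^2=|\langle(I-F_R)\pi_vu,f\rangle|^2\le\frac\vartheta{r_0}\langle u,\mathcal Cu\rangle\|f\|^2 .$$
As $\langle f,K_hf\rangle=r_0\langle u,\mathcal Cu\rangle$, this proves
$$(I-F_R)K_h(I-F_R)\le\vartheta .\tag{21}$$

**Step 2. The symbol of $K_h$.** The operator $\mathsf p(x,\xi)$ is the sum of $S(x)$ and of a bounded skew-adjoint operator that anticommutes with $X$. The definition of $q_\lambda$, together with (14) and (15), thus applies on $L^2(\mathsf V)$. Call $q_\lambda^{x,\xi}$ the resulting bounded form. We obtain
$$\tilde{\mathsf k}_\lambda(x,\xi):=r_0\pi_v(\mathsf p+r_0\pi_v-\lambda)^{-1}\mathbf 1=\max_{u\ne0\text{ even}}\frac{r_0|\pi_vu|^2}{q^{x,\xi}_\lambda(u)+r_0|\pi_vu|^2-\lambda\|u\|^2}>0 .\tag{22}$$
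Let $w=(\mathsf p+r_0\pi_v-\lambda)^{-1}\mathbf 1$ and $a=\pi_vw>0$. The operator $\mathsf p+r\pi_v-\lambda$ has real part at least $r-\lambda$, so it is invertible. It sends $w$ to $(1+(r-r_0)a)\mathbf 1$. Hence
$$\mathsf k_\lambda-1=\frac{\tilde{\mathsf k}_\lambda-1}{1+(r-r_0)a}.$$
In particular, $\mathsf k_\lambda$ is real and $\mathcal V(\lambda)=\operatorname{Vol}\{\tilde{\mathsf k}_\lambda>1\}$.

Let $h\to0$, and let $\xi_h\in2\pi h\mathbb Z^d$ converge to $\xi$. Let $\mathcal U_h$ be the multiplication by $e^{i\xi_h\cdot x/h}$. On $L^2(\mathsf E)$, put
$$\mathsf G_h=\mathcal U_h^{-1}(P_h+r_0\pi_v-\lambda)\mathcal U_h,\qquad\mathsf G=\mathsf p(\cdot,\xi)+r_0\pi_v-\lambda .$$
Their inverses have norm at most $2/r_0$. For $w\in\mathcal D$,
$$\mathsf G_h^{-1}\mathsf Gw-w=\mathsf G_h^{-1}\big(hv\cdot\partial_xw+iv\cdot(\xi_h-\xi)w\big)\to0 .$$
Since $\mathsf G\mathcal D$ is dense, $\mathsf G_h^{-1}\to\mathsf G^{-1}$ strongly. Consequently, in the strong topology on $L^2(\mathsf M)$,
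$$\mathcal U_h^{-1}K_h\mathcal U_h\to\tilde{\mathsf k}_\lambda(\cdot,\xi),\qquad\mathcal U_h^{-1}F_R\,\mathcal U_h\to\mathbf 1_{\{|\xi|<R\}}I\quad\text{if }|\xi|\ne R .\tag{23}$$
The second limit is checked on trigonometric polynomials.

By (21), (23) and continuity in $\xi$, we have $\tilde{\mathsf k}_\lambda(x,\xi)\le\vartheta$ for almost every $x$ and all $|\xi|\ge R$. Thus $\mathcal V(\lambda)$ is finite. For such $x$, the function $\tilde{\mathsf k}_\lambda(x,\cdot)$ is real analytic and not identically $1$. Hence $\operatorname{Vol}\{\tilde{\mathsf k}_\lambda=1\}=0$.

**Step 3. Counting.** We use the method of moments, as in Szegő's limit theorem. Let $K_h'=F_RK_hF_R$, acting on $\operatorname{Ran}F_R$. We compute traces in the Fourier basis, and write each sum over $2\pi h\mathbb Z^d$ as the integral of a step function. By (23) and dominated convergence, for every integer $l\ge0$,
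$$(2\pi h)^d\operatorname{tr}\big((K_h')^l\big)\to\int_{\mathsf M\times\{|\xi|<R\}}\tilde{\mathsf k}_\lambda^{\,l}\,dx\,d\xi,\qquad(2\pi h)^d\|(I-F_R)K_hF_R\|_{HS}^2\to0 .$$
All spectra lie in $[0,2]$. So the eigenvalue counting measure of $K'_h$, multiplied by $(2\pi h)^d$, converges weakly to the image under $\tilde{\mathsf k}_\lambda$ of the Lebesgue measure on $\mathsf M\times\{|\xi|<R\}$.

Let $0<\varepsilon<1-\vartheta$. Split $K_h$ into its diagonal and off-diagonal parts with respect to $F_R$. By (21) and the min-max principle,
$$n(K_h'>1)\le N_h(\lambda)\le n(K_h'>1-\varepsilon)+2\varepsilon^{-2}\|(I-F_R)K_hF_R\|^2_{HS}.$$
Let $h\to0$ and then $\varepsilon\to0$. Since $\{\tilde{\mathsf k}_\lambda=1\}$ is negligible, $(2\pi h)^dN_h(\lambda)\to\mathcal V(\lambda)$.

**Step 4. Properties of $\mathcal V$.** The function $\tilde{\mathsf k}_\lambda$ is continuous in $\lambda$. By Step 2 and dominated convergence, so is $\mathcal V$. The functions $N_h$ are nondecreasing, so the convergence in Step 3 is uniform on $[0,\lambda_*]$. Also $N_h(0)=0$, whence $\mathcal V(0)=0$.

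Let $0<\lambda<\lambda'<r_0/2$. If $\tilde{\mathsf k}_\lambda(x,\xi)\ge1$, then (22) gives a unit vector $u$ with $q_\lambda^{x,\xi}(u)\le\lambda$. By (14),
$$q^{x,\xi}_{\lambda'}(u)\le\frac{\lambda(r_0-\lambda)}{r_0-\lambda'}<\lambda',$$
and so $\tilde{\mathsf k}_{\lambda'}(x,\xi)>1$.

Taking $u=\mathbf 1$ in (22) shows that $\tilde{\mathsf k}_\lambda(x,0)>1$ on the set $\{m_2|p|^2<\lambda(r_0-\lambda)\}$. This set is open and contains the critical points of $U$. For almost every $x$ in it, $\{\xi:\tilde{\mathsf k}_\lambda\ge1\}$ is a nonempty compact subset of the open set $\{\xi:\tilde{\mathsf k}_{\lambda'}>1\}$, and so has strictly smaller measure. Hence $\mathcal V(\lambda)<\mathcal V(\lambda')$.

Finally, fix $\varepsilon>0$ with $\lambda_*+\varepsilon<r_0/2$, and let $\ell=\mathcal V^{-1}((2\pi h)^dk)\le\lambda_*$. By strict monotonicity and uniform convergence on $[0,\lambda_*+\varepsilon]$, for $h$ small independently of $k$,
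$$N_h(\ell-\varepsilon)<k<N_h(\ell+\varepsilon).$$
Thus $\lambda_k$ exists and $|\lambda_k-\ell|\le\varepsilon$. ∎

### 5.2 Proof of Theorem 2

By (16), $\sigma_k(0)\le\lambda_k\le2\sigma_k(0)$. The existence claim and (4) then follow from Proposition 7 and (17).

If $r$ is Lipschitz, (16), (17) and (18) give
$$\mu_k^{\mathsf A}\big(1-C_1(h+\mu_k^{\mathsf A})\big)\le\lambda_k\le\mu_k^{\mathsf A}+\frac{\lambda_k^2}{r_0}\le\mu_k^{\mathsf A}+\frac4{r_0}(\mu_k^{\mathsf A})^2,$$
which is (5).

Let $r$ be constant. If $h+\mu_k\ge1$, then (6) follows from (4), so assume $h+\mu_k<1$. By (3), $0\le\frac{m_2}rI-\mathsf A\le C|p|I$. Let $\psi$ be in the span of the first $k$ eigenfunctions of $\Delta^{\mathsf A}$. Then $\|\Delta^{\mathsf A}\psi\|^2\le C\mu_k\|\mathsf d\psi\|^2$, and (11) gives $\||p|\mathsf d\psi\|\le C\sqrt{h+\mu_k}\,\|\mathsf d\psi\|$. By the min-max principle,
$$\mu_k^{\mathsf A}\le\frac{m_2}r\mu_k\le\big(1+C\sqrt{h+\mu_k}\big)\mu_k^{\mathsf A}.$$
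Together with (5), this proves (6). ∎

### 5.3 Proof of Theorem 3

Write $u_t=e^{-tP_h}u$. For $u\in\mathcal D$, (9) gives $\frac d{dt}(e^{r_0t}\|u_t\|^2)\le r_0e^{r_0t}[u_t,u_t]$. We use this inequality first backward and then forward in time.

**Step 1. The projections.** Let $\Pi$ be the sum of a subfamily of the $\Pi_z$ with $z\in[0,\lambda)$, and let $u\in\operatorname{Ran}\Pi$. Then $u_t$ is defined for all real $t$, and $e^{r_0t}\|u_t\|^2\to0$ as $t\to-\infty$.

The eigenspaces are mutually orthogonal for $[\cdot,\cdot]$, and this form is positive on each of them by (10). Hence $[u_t,u_t]\le e^{-2\lambda t}[u,u]$ for $t\le0$. Integrating over $(-\infty,0]$ gives $\|u\|^2\le c_\lambda[u,u]$.

Since $\Pi^*=X\Pi X$, we get for every $w\in L^2(\mathsf E)$
$$\|\Pi w\|^2\le c_\lambda[\Pi w,\Pi w]=c_\lambda[w,\Pi w]\le c_\lambda\|w\|\|\Pi w\| .$$
So $\|\Pi\|\le c_\lambda$.

**Step 2. The remainder.** Now let $\Pi$ be the full sum, let $\mathcal F=\operatorname{Ker}\Pi$, and let $0<\alpha<\lambda$. The spectrum of $P_h|_{\mathcal F}$ lies in $\{\operatorname{Re}z\ge\lambda\}$.

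Suppose that $\operatorname{Re}z\le\alpha$, $|\operatorname{Im}z|\ge1$ and $f=(P_h-z)u$. Taking the imaginary part of $[u,f]$ gives $|[u,u]|\le\|u\|\|f\|$. By (9),
$$(r_0/2-\alpha)\|u\|\le(1+r_0/2)\|f\| .$$
The resolvent of $P_h|_{\mathcal F}$ is also bounded for $\operatorname{Re}z\le-1$, by accretivity, and on the rest of $\{\operatorname{Re}z\le\alpha\}$, by compactness. On a Hilbert space, a bounded resolvent on this half-plane implies, by the Gearhart-Prüss theorem [9, Theorem V.1.11], that
$$M:=\sup_{t\ge0}e^{\alpha t}\|e^{-tP_h}|_{\mathcal F}\|<\infty .$$

It remains to bound $M$ independently of $h$. For a unit vector $u\in\mathcal F\cap\mathcal D$, we have $[u_s,u_s]=[u,u_{2s}]\le Me^{-2\alpha s}$. Integrating over $[0,t]$ and using $c_\lambda M\ge1$,
$$\|u_t\|^2\le e^{-r_0t}+c_\lambda M\big(e^{-2\alpha t}-e^{-r_0t}\big)\le c_\lambda Me^{-2\alpha t}.$$
By density, $M^2\le c_\lambda M$, that is, $M\le c_\lambda$. We let $\alpha\to\lambda$ and use $\|I-\Pi\|\le2c_\lambda$. ∎

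### 5.4 Other scalings of the refreshment rate

Section 5.3 of [11] replaces $r$ by $h^\beta r$. It isolates the $n_0$ small eigenvalues in a half-plane of width $h^{\beta+2}$ for $\beta\ge0$, and of width $h^{2-3\beta}$ for $\beta<0$. Since the constants in (4) depend only on $d$, we can improve this for every $\beta$.

**Corollary 9.** *Assume (H), let $U$ be a $C^\infty$ Morse function, and replace $r$ by $h^\beta r$, where $\beta\in\mathbb R$. There is $\alpha>0$ such that, for small $h$, the spectrum in $\{\operatorname{Re}z\le\alpha h^{\max(\beta,1-\beta)}\}$ consists of $n_0$ real, semisimple, exponentially small eigenvalues, counted with multiplicity. For $\beta<1/2$, the exponent is optimal.*

*Proof.* By [13], $\mu_{n_0}=O(e^{-c/h})$ and $ch\le\mu_{n_0+1}\le Ch$. Apply item 1 of Theorems 1 and 2 with the bounds $h^\beta r_0$ and $h^\beta r_1$. The first $n_0$ eigenvalues exist and are exponentially small. The rest of the spectrum has real part at least
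$$\min\Big(\frac{h^\beta r_0}2,\ \frac{c\,h^{1+\beta}}{h^{2\beta}+h}\Big)\ge c'h^{\max(\beta,1-\beta)} .$$
If $\beta<1/2$, then $\lambda_{n_0+1}$ exists for small $h$ and is $O(h^{1-\beta})$. ∎

## Appendix A. Proof of item 1 of Theorem 4

By Propositions 7 and 8 and by (5), it suffices to prove that $\mu_k^{\mathsf A}=h\mathcal E_k+O(h^{3/2})$. We follow the harmonic approximation of [22], and check that a Lipschitz weight is enough.

At a critical point $x_*$ with Hessian $H$, we have $\mathsf A(x_*)=\frac{m_2}{r(x_*)}I$. The numbers $h\mathcal E_k$ are the eigenvalues of the direct sum of the oscillators
$$\mathcal O_{x_*}=\frac{m_2}{r(x_*)}\big(-h^2\Delta_y+|Hy|^2-h\operatorname{tr}H\big),\qquad y=x-x_* .$$

Let $w(f)=\langle\mathsf df,\mathsf A\mathsf df\rangle$ and $\rho=h^{2/5}$. Take a partition of unity $\chi_0^2+\sum\chi_{x_*}^2=1$ with gradients $O(1/\rho)$, where $\chi_{x_*}$ equals $1$ on $B(x_*,\rho)$ and is supported in $B(x_*,2\rho)$. Then
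$$w(f)=w(\chi_0f)+\sum w(\chi_{x_*}f)+O(h^{6/5})\|f\|^2 .$$
Recall that $\|\mathsf dg\|^2=\|h\partial_xg\|^2+\int(|p|^2-h\Delta_xU)|g|^2$. This gives $w(\chi_0f)\ge ch^{4/5}\|\chi_0f\|^2$. With Taylor's formula, it also gives, for $g=\chi_{x_*}f$,
$$w(g)\ge(1-C\rho)\langle g,\mathcal O_{x_*}g\rangle-Ch^{6/5}\|g\|^2 .$$
Requiring $(\chi_{x_*}f)_{x_*}$ to be orthogonal to the first $k-1$ eigenfunctions of the direct sum, we obtain $\mu_k^{\mathsf A}\ge h\mathcal E_k-Ch^{6/5}$.

Conversely, multiply the normalized Hermite eigenfunctions of each $\mathcal O_{x_*}$ by a fixed cutoff near $x_*$. Any finite number of the resulting functions $f_k$ are orthonormal up to $O(e^{-c/h})$. We have
$$\Delta^{\mathsf A}=\sum_{j,l}\big(\mathsf A_{jl}\mathsf d_j^*\mathsf d_l-h(\partial_j\mathsf A_{jl})\mathsf d_l\big).$$
By scaling, $\|\mathsf d_lf_k\|=O(h^{1/2})$ and $\||y|\mathsf d_j^*\mathsf d_lf_k\|=O(h^{3/2})$. Together with Taylor's formula for $U$, this gives $\|(\Delta^{\mathsf A}-h\mathcal E_k)f_k\|=O(h^{3/2})$.

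So if a value $\mathcal E$ occurs $l$ times among the $\mathcal E_k$, then $\Delta^{\mathsf A}$ has at least $l$ eigenvalues within $O(h^{3/2})$ of $h\mathcal E$. The lower bound above shows that there are no other eigenvalues of size $O(h)$. ∎

## Appendix B. Proof of item 2 of Theorem 4

We use the Eyring-Kramers formula of Helffer, Klein and Nier [12] (see also [6]). Under (G), for $2\le k\le n_0$,
$$\mu_k=\frac{\kappa_kh}\pi\sqrt{\frac{\det\operatorname{Hess}U(x_k)}{|\det H_k|}}\,e^{-\frac2h(U(s_k)-U(x_k))}\big(1+O(h)\big).\tag{24}$$
Since $\mu_{n_0+1}\ge ch$, it follows that $\mu_j/\mu_{j+1}=O(e^{-c/h})$ for all $j\le n_0$. Let $(\psi_j)$ be real orthonormal eigenfunctions of $\Delta_{U,h}$.

Fix $k$, and drop this index from $s,H,\kappa,\mathbf w$. Put $y=x-s$ and $\ell=\mathbf w\cdot y$.

**Step 1. A quasimode.** We use the error function profile of [6]. Let $\Omega$ be the component of $\{U<U(s)\}$ containing $x_k$. Let $Z_+=\overline\Omega$, and let $Z_-$ be the closure of $\{U<U(s)\}\setminus\Omega$. Since $s$ is the only critical point at its level, $Z_+\cup Z_-=\{U\le U(s)\}$ and $Z_+\cap Z_-=\{s\}$. Near $s$,
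$$U+\kappa\ell^2=U(s)+\tfrac12|H|y\cdot y+O(|y|^3).$$
Choose the sign of $\mathbf w$ and a small fixed $\rho>0$ so that the following holds on $\overline B(s,2\rho)$:

- $\pm\ell>0$ on $Z_\pm\setminus\{s\}$;
- $U>U(x_k)$;
- $U+\kappa\ell^2\ge U(s)+c|y|^2$.

Take smooth functions $\chi_1,\chi_2:\mathsf M\to[0,1]$. The first is supported in $B(s,2\rho)$ and equals $1$ on $\overline B(s,\rho)$. The second equals $1$ near $Z_+\setminus B(s,\rho)$ and $0$ near $Z_-\setminus B(s,\rho)$. Set
$$\theta=\chi_1\Theta(\ell/\sqrt h)+(1-\chi_1)\chi_2,\qquad\Theta(t)=\sqrt{\kappa/\pi}\int_{-\infty}^te^{-\kappa\tau^2}d\tau .$$

By compactness, there is $\delta>0$ with the following property. On $\{U\le U(s)+\delta\}\setminus B(s,\rho)$ we have $\partial_x\chi_2=0$, and at the points of this set where $|y|\le2\rho$ we have $\chi_2=\mathbf 1_{\ell>0}$. Since $|\Theta(t)-\mathbf 1_{t>0}|\le e^{-\kappa t^2}$, we get uniformly on $\mathsf M$
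$$\mathsf d(\theta e^{-U/h})=\sqrt{\kappa h/\pi}\;\chi_1e^{-(U+\kappa\ell^2)/h}\,\mathbf w+O\big(e^{-(U(s)+c)/h}\big).$$

On $\operatorname{supp}\chi_1\cup\operatorname{supp}\chi_2$, the function $U$ attains its minimum only at $x_k$, and $\theta=1$ near $x_k$. Let $\tilde\psi_k=\theta e^{-U/h}/\|\theta e^{-U/h}\|$, and let $g$ be the $L^2$-normalization of $\chi_1e^{-|H|y\cdot y/2h}$. Laplace's method and (24) give
$$\|\mathsf d\tilde\psi_k\|^2=\mu_k(1+O(h)),\qquad\|\mu_k^{-1/2}\mathsf d\tilde\psi_k-g\mathbf w\|=O(\sqrt h).\tag{25}$$

**Step 2. The form $\mathsf d\psi_k$.** Put $\tilde\psi_1=\psi_1$. The functions $\tilde\psi_1,\dots,\tilde\psi_{n_0}$ concentrate exponentially at distinct minima, so they are orthonormal up to $O(e^{-c/h})$. By (25), the projection of $\tilde\psi_j$ on the span of the $\psi_l$ with $l>j$ has squared norm $O(\mu_j/\mu_{j+1})$. By induction on $j$, and after a choice of signs, $\|\tilde\psi_j-\psi_j\|=O(e^{-c/h})$. Hence
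$$\|\mathsf d\tilde\psi_k-\mathsf d\psi_k\|^2=\|\mathsf d\tilde\psi_k\|^2-2\mu_k\langle\tilde\psi_k,\psi_k\rangle+\mu_k=O(h\mu_k).$$
The unit vector $\omega=\mu_k^{-1/2}\mathsf d\psi_k$ therefore satisfies $\|\omega-g\mathbf w\|=O(\sqrt h)$.

**Step 3. Two bounds on $\mu_k^{\mathsf A}$.** Testing $\Delta^{\mathsf A}$ on the span of $\psi_1,\dots,\psi_k$ gives
$$\mu_k^{\mathsf A}\le\mu_k\langle\omega,\mathsf A\omega\rangle\big(1+O(e^{-c/h})\big).$$
For the reverse bound, take a unit vector $f$ in the span of the first $k$ eigenfunctions of $\Delta^{\mathsf A}$ that is orthogonal to $\psi_1,\dots,\psi_{k-1}$. Then $\|\mathsf df\|^2\le C\mu_k$, so $|\langle f,\psi_k\rangle|^2\ge1-C\mu_k/\mu_{k+1}$. Also $\langle\mathsf df,\omega\rangle=\sqrt{\mu_k}\langle f,\psi_k\rangle$. By the Cauchy-Schwarz inequality,
$$\mu_k^{\mathsf A}\ge\langle\mathsf df,\mathsf A\mathsf df\rangle\ge\frac{|\langle\mathsf df,\omega\rangle|^2}{\langle\omega,\mathsf A^{-1}\omega\rangle}=\frac{\mu_k\big(1+O(e^{-c/h})\big)}{\langle\omega,\mathsf A^{-1}\omega\rangle}.$$

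**Step 4. The two bounds agree.** Let $A$ be $\mathsf A$ or $\mathsf A^{-1}$. The matrix $A(s)$ is scalar, and $\|(A-A(s))g\mathbf w\|=O(\sqrt h)$. Since $\omega$ and $g\mathbf w$ are unit vectors, Step 2 yields
$$\langle\omega,A\omega\rangle=\int g^2\,\mathbf w\cdot A\mathbf w\,dx+O(h).$$

Let $a=m_2/r(s)$ and $\Gamma(p)=\sum_j|p^j|n_jn_j^t$. As a function of $p\in\mathbb R^d$, $\Gamma$ is Lipschitz and positively homogeneous of degree one. Since $r$ is $C^2$, (3) gives, for some $b\in\mathbb R^d$,
$$\mathsf A=(a+b\cdot y)I-\frac{2m_3}{r(s)^2}\Gamma(Hy)+O(|y|^2),\qquad\mathsf A^{-1}=\frac Ia-\frac{\mathsf A-aI}{a^2}+O(|y|^2).$$
Up to exponentially small errors, $g^2dy$ is the centred Gaussian law with covariance $\frac h2|H|^{-1}$. Under this law, $Hy$ is distributed as $\sqrt h\,Y_k$. For both processes, $\mathbb E[\mathbf w\cdot\Gamma(Y_k)\mathbf w]=\gamma_k$. Consequently, $\langle\omega,\mathsf A\omega\rangle$ and $\langle\omega,\mathsf A^{-1}\omega\rangle^{-1}$ are both equal to
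$$\frac{m_2}{r(s)}-\frac{2m_3\gamma_k}{r(s)^2}\sqrt h+O(h).$$
By Step 3, so is $\mu_k^{\mathsf A}/\mu_k$. Finally, $\lambda_k=\mu_k^{\mathsf A}(1+O(h))$ by (5), and (7) follows from (24). ∎
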